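# Shuffling Does Not Remove Data Inconsistency in Non-convex Decentralized Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized training is slowed down by the inconsistency between local losses. The work that introduced DecentLaM found that this effect dominates large-batch training even within data-centers, where the data can be shuffled or placed at will. Known non-convex lower bounds do not cover this setting, since they place the data adversarially.

We prove that no placement removes the cost. Let $K=L\Delta/\epsilon^2$ be the order of the number of gradient descent steps needed to find an $\epsilon$-stationary point. We construct $N$ smooth sample losses in polynomial dimension, with gradients everywhere within $O(\epsilon)$ of one another, for which **every** equal partition is essentially worst-case. Once $K$ exceeds $N$ by logarithmic factors, any randomized algorithm with polynomially many gradient evaluations needs $\tilde\Omega(DK)$ communication rounds on a ring, mesh, exponential or complete graph of diameter $D$. Parallel gradient descent matches this bound. Both thresholds are sharp. For $K\ll N$, a random partition into shards of size $m$ needs only $O(1+K/m)$ rounds, and gradient deviations of at most $\epsilon/4$ need no communication.

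## 1. Introduction

Large models are trained on many computing nodes, and communication limits how fast this can be done. Parallel SGD averages gradients over the whole network in every iteration. Decentralized SGD [2] exchanges models only between neighbors. Its iterations are cheaper, but it suffers when the local losses disagree.

Yuan et al. [1] showed that this *inconsistency bias* dominates when the batch is large, and proposed DecentLaM to stop momentum from amplifying it. They also argued that large-batch training in a data-center has the same nature as training on heterogeneous edge devices.

Existing theory gives reasons to doubt this. A data-center chooses where its data is stored, and at any fixed model a random shard of $m$ samples estimates the gradient with error $O(1/\sqrt m)$. For convex losses, the required communication does decrease with $m$ [10]. The known non-convex lower bounds [7, 8, 9] store two halves of a hard function in different parts of the network. After a shuffle, every large shard contains both halves and these instances become easy.

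This raises two questions:

- Can shuffling, or a cleverer placement, reduce the communication that non-convex training requires?
- With such a placement, can a decentralized method match the iteration count of a parallel one?

For training that goes beyond about one pass over the data, both worst-case answers are negative. Table 1 gives the resulting picture. Our contributions are as follows.

- We construct one dataset that is hard under all placements at once (Theorem 1). The placement may depend on the data, may replicate samples, and may be changed occasionally. The algorithm may be randomized and may send messages of any size. On the standard topologies, the optimal number of rounds is therefore $\tilde\Theta(DK)$, the same as for adversarial data.
- We locate the transitions. The bound starts at $K\approx N$ and at inconsistency $\hat b\approx\epsilon$, and neither condition can be dropped (Propositions 1 and 2).
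- We show how a fixed smooth loss can learn the placement from the iterates. The main tool lets a uniformly smooth function react to polynomially small changes of its argument, at logarithmic cost and without creating stationary points.

| Inconsistency | Length of training | Communication rounds |
|---|---|---|
| $\hat b\le\epsilon/4$ | any $K$ | none |
| $\hat b=C\epsilon$ | $K\le cN$ | $O(1+K/m)$ |
| $\hat b\ge C\epsilon$ | $K\ge N\cdot\mathrm{polylog}$ | $\tilde\Theta(DK)$ |

*Table 1. Complexity under a random equal partition. The last row holds for every equal partition.*

Sec. 2 discusses related work and Sec. 3 fixes the model. Sec. 4 shows when shuffling helps. Sec. 5 constructs the dataset, and Sec. 6 states the lower bound. Proofs are in the appendices.

## 2. Related Works

**Lower bounds for distributed training.** Carmon et al. [3] proved that $\Omega(K)$ gradients are needed, using a chain of hidden directions. Arjevani et al. [4] confined the gradient noise to the front of such a chain, an idea we also use. Splitting a chain between nodes goes back to [5, 6]. For non-convex losses it gives $\Omega(DK)$ rounds on suitable graphs [7, 8], and $\Omega(\min\{K,\hat b^2/\epsilon^2\})$ rounds with a server and bounded inconsistency [9]. These results choose the placement adversarially.

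**Randomly partitioned data.** For strongly convex losses with condition number $\kappa$, Lee et al. [10] obtain $\tilde\Theta(\sqrt{\kappa/m})$ rounds when nodes may store some extra samples. Shamir [11] analyzes sampling without replacement, and Proposition 2 is a simple argument of this kind. Statistical preconditioning [12, 13] saves communication when the local Hessians are uniformly close. Jin et al. [14] reuse samples across subproblems that are solved to high accuracy. We know of no earlier non-convex lower bound for shuffled data that is independent of the shard size.

**Adaptive reuse of data.** An estimate of a mean reveals which samples produced it [17]. This underlies the lower bounds for adaptive data analysis [15, 16]. Livni [18] uses iterates that memorize the sample to make gradient descent overfit. We borrow this principle. Here the adversary must be a fixed smooth function, which an arbitrary algorithm can probe and differentiate.

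**Other tools.** We use exponential weights [19], sparse power-law weights [23], and a flat torus of bounded curvature inside a sphere [21]. Guiding the iterates through a tube against an outside drift follows the idea of [20].

## 3. Decentralized Training on Placed Data

**Problem.** A connected undirected network of $n$ nodes, with diameter $D$, holds $N$ sample losses. It seeks $x\in\mathbb R^d$ with $\|\nabla f(x)\|\le\epsilon$, where

$$f(x)=\frac1N\sum_{j=1}^N F_j(x).$$

**Notation.** We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$ and $h(x)=\sqrt{1+\|x\|^2}$. The $i$-th derivative of a map is $\partial^i$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Placements.** A placement $\pi$ stores sample $j$ on a nonempty set $\pi(j)$ of nodes. In an *equal partition*, each sample is stored once and each node stores $m=N/n$ samples.

**Algorithms.** In each round, every node first makes adaptive oracle calls and then sends arbitrary messages to its neighbors. A call returns $F_j(x)$ and $\nabla F_j(x)$, for any $x$ and any sample $j$ stored on that node. This is the only access to the losses. An algorithm has *budget $Q$* if no node makes more than $Q$ calls in total. Nodes know the network and the placement, and share a random seed. The model includes DecentLaM, gradient tracking, local SGD and variance-reduced methods.

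**Assumptions.**

**A.1** Each $F_j$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**A.2** $\|\nabla F_j(x)-\nabla f(x)\|\le\hat b$ for all $j$ and $x$.

**A.3** The placement is *$r$-spread* for an integer $r\ge1$: for every $j$, at least $N/2$ samples $j'$ satisfy $\mathrm{dist}(\pi(j),\pi(j'))\ge r$.

Assumption A.2 implies the variance and inconsistency assumptions of [1] under every partition. Assumption A.3 holds in the following cases.

- On a vertex-transitive graph, every equal partition is $\lceil D/2\rceil$-spread. Indeed, the open balls of this radius around two nodes at distance $D$ are disjoint, and all such balls have the same size. This covers rings, tori, hypercubes, circulant exponential graphs and complete graphs.
- On a square mesh, every equal partition is $\lfloor\sqrt n/2\rfloor$-spread, since an open ball of radius $r$ has at most $2r^2$ nodes.
- If each sample has at most $s$ copies, each node stores at most $sN/n$ samples, and $2s^2\le n$, the placement is $1$-spread.

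## 4. Shuffling Helps during the First Pass

**Small inconsistency.** Inconsistency below the target accuracy is harmless.

**Proposition 1.** *Under A.1 and A.2 with $\hat b\le\epsilon/4$, any node that stores a sample finds an $\epsilon$-stationary point with $O(1+K)$ calls and no communication.* (Proof is in Appendix B.)

**Short training.** While unused samples remain, a shuffled shard behaves like fresh data.

**Proposition 2.** *Assume A.1 and A.2 with $\hat b=A\epsilon$ and $A\ge1$. Suppose $1\le K\le N/(68A^3)$. Under a uniformly random equal partition, one node can output $x$ with $\mathbb E\|\nabla f(x)\|^2\le\epsilon^2$ after $2\lceil17A^2K/m\rceil$ rounds.* (Proof is in Appendix B.)

**Long training: intuition.** Suppose progress requires a hidden direction $\mu$, and sample $j$ supplies the noisy copy $\mu+\xi_j$. Any useful estimate of $\mu$ correlates slightly more with some copy that was used than with the unused ones. The iterate therefore reveals which samples produced it.

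A loss can use this evidence to learn the placement, and then hide the next direction in samples stored far away. A partition is described by about $N\log n$ bits, so about $N\log n$ steps suffice to learn it.

There are three obstacles. The evidence is polynomially small, while the losses must be uniformly smooth. The algorithm may revise or mix its earlier choices. Finally, the mechanism must not create stationary points of its own.

## 5. A Dataset That Is Hard under Every Placement

Fix a nonempty set $\Pi$ of $r$-spread placements and a budget $Q\ge\max\{n,N\}$. Let $\Lambda=\lceil1+\ln|\Pi|\rceil$. We work in normalized units and rescale in Appendix D.

The model consists of $T\le Q$ blocks, called *gates*, indexed by $g=0,\dots,T-1$. They are grouped into *segments* of $T_0=40\Lambda$ gates, where $T_0$ divides $T$. We write $\bar g=g\bmod T_0$.

**Records.** A *record* $\theta=(H,a)$ consists of a nonnegative $N\times N$ matrix and a probability vector on $[N]$. It is a point of $\mathbb R^k$ with $k=N^2+N$. Informally, $H$ counts consecutive pairs of used samples and $a$ describes the last sample used. Using sample $j$ turns $\theta$ into

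$$\theta^{+j}=(H+ae_j^T,\ e_j).$$

For $\pi\in\Pi$ and a node $i$, define

$$d_\pi(j,i)=\min\Big\{1,\frac{\mathrm{dist}(\pi(j),i)}r\Big\},\qquad B_\pi(j,j')=\min_{i\in\pi(j')}d_\pi(j,i),$$

$$\tau_\pi(\theta,i)=\langle H,B_\pi\rangle+\sum_ja_jd_\pi(j,i),\qquad \Gamma(H)=-\ln\sum_{\pi\in\Pi}e^{-\langle H,B_\pi\rangle}.$$

The quantity $r\tau_\pi(\theta,i)$ measures the time needed to produce the record and bring it to node $i$. Note that $\tau_\pi(\theta,i)\ge\Gamma(H)$ for every $\pi\in\Pi$. Let $\mathcal C_s$ be the set of records whose entries $H_{jj'}$ sum to $s$ and which satisfy

$$\Gamma(H)\ge s/7-\ln|\Pi|.$$

**Lemma 1.** *Each $\mathcal C_s$ is convex and nonempty. For $\theta\in\mathcal C_s$, the set $U(\theta)=\{j:\theta^{+j}\in\mathcal C_{s+1}\}$ has at least $N/3$ elements.* (Proof is in Appendix C.1.)

Convexity is what will make mixing of histories useless.

**Keys.** Cover $\mathbb R^k$ with $k+1$ grids of open cubes of side $1/(100k)$. Grid $i\in\{0,\dots,k\}$ is shifted by $i/(k+1)$ of a side in every coordinate. Appendix A gives a smooth partition of unity $\{\psi_v\}$, with $\psi_v$ compactly supported in cube $v$.

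Let $\mathcal V_g$ consist of the cubes that meet $\mathcal C_{\bar g}$, with a separate copy for each gate. For $v\in\mathcal V_g$, fix $\theta_v\in v\cap\mathcal C_{\bar g}$ and put $U_v=U(\theta_v)$.

A *key* of gate $g$ is a pair $w=(v,j)$ with $v\in\mathcal V_g$ and $j\in U_v$. It carries the record $\theta_w=\theta_v^{+j}\in\mathcal C_{\bar g+1}$ and the vector

$$z_w=\mu_g+\xi_w\in\mathbb R^p,\qquad \mu_g\sim\mathcal N\big(0,\tfrac1pI\big),\quad \xi_w\sim\mathcal N\big(0,\tfrac{\eta^2}{4p}I\big).$$

All these Gaussian vectors are independent. The absolute constant $\eta<0.006$ is fixed below, and $p$ is fixed in Appendix D. The number of keys is $\exp(Q^{O(1)})$ and does not depend on $p$. Let $\mathcal G$ be the event that $|\|\mu_g\|-1|\le\eta$ and $\|\xi_w\|\le\eta$ for all $g$ and $w$.

**Reading a vector.** With $w$ ranging over the keys of gate $g$, define

$$P_g=\{y:\langle y,z_w\rangle\le\tfrac14\ \text{ for all }w\},\qquad \varphi_g(y)=\tfrac12\|y\|^2+\tfrac14-\mathrm{dist}(y,P_g).\tag{1}$$

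Outside $P_g$, the function $\varphi_g$ approximates $\frac12\|y-\mu_g\|^2$. Unlike that function, it will not disclose $\mu_g$.

Let $M=Q^2(k+1)$ and $\delta=\eta^2/(64(M+1))$. Let $q\ge3$ be the least integer such that there are at most $e^q$ keys. Define

$$\nu_w(y)=\Big(\frac{\langle y,z_w\rangle-\vartheta}{\delta}\Big)_+^q,\qquad \bar\theta_g(y)=\sum_w\nu_w(y)\,\theta_w,\tag{2}$$

where $\vartheta=\vartheta(y)$ is determined by $\sum_w\nu_w(y)=1$. Since $\vartheta\ge\max_w\langle y,z_w\rangle-\delta$, only keys within $\delta$ of the best correlation receive weight. By convexity, $\bar\theta_g(y)\in\mathcal C_{\bar g+1}$.

**Lemma 2.** *There is $\ell=\lceil C\ln Q\rceil$ such that, on $\mathcal G$, the first two derivatives of $y\mapsto(\psi_v(\bar\theta_g(y)))_v$, as a map into $\ell_1$, are bounded by $2^\ell$.* (Proof is in Appendix C.2.)

**Magnification.** To offset the factor $2^\ell$, we store $y$ at many resolutions. Let $\mathcal S$ be a $6$-wise independent family of $p^{O(1)}$ uniform sign vectors in $\{\pm1\}^p$ [22]. Put

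$$\Phi(y)=|\mathcal S|^{-1/2}\big(\cos\langle\varsigma,y\rangle,\ \sin\langle\varsigma,y\rangle\big)_{\varsigma\in\mathcal S}.$$

Fix a smooth nondecreasing function $\alpha$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $t\in\mathbb R$, let

$$\Psi_t(y)=\big(y,\ \alpha(t-1)\Phi(2y),\ \dots,\ \alpha(t-\ell)\Phi(2^\ell y)\big),\qquad \lambda(t)^2=1+\sum_{s=1}^\ell4^s\alpha(t-s)^2.$$

As the clock $t$ advances, finer resolutions are switched on. We identify $z\in\mathbb R^p$ with $(z,0,\dots,0)$.

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. On the open set $\Omega=\{(t,x):\inf_y\|x-\Psi_t(y)\|<c_0\}$, the minimizer $Y(t,x)$ is unique and smooth, and*

$$\|\partial Y\|+\|\partial^2Y\|\le C/\lambda(t).$$

*Moreover, $\partial_xY=\lambda^{-1}Z^{-1}J^T$. Here $J$ has orthonormal columns, $J^T(x-\Psi_t(Y))=0$, and $\frac12I\preceq Z\preceq2I$.* (Proof is in Appendix C.3.)

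The map $Y$ does not depend on the keys. We now fix $E_*=\min\{c_0^2/4,10^{-3}\}$ and $\eta=\sqrt{E_*}/6$.

**Sample losses.** Gate $g$ has variables $(t_g,x_g)$. Its misfit is

$$E_g(t,x)=\|x-\Psi_t(Y)\|^2+\lambda(t)^2\big(\varphi_g(Y)-\tfrac18\big)_+^2$$

on $\Omega$, and $+\infty$ elsewhere. Evaluating at $(t_g,x_g)$, set

$$\sigma_g=\Big(1-\frac{E_g}{E_*}\Big)_+^2,\qquad \omega_g=\alpha(t_g-\ell-1)\,\alpha\Big(2-\frac{E_g}{E_*}\Big),\qquad S_g=\sum_{g'\ge g}\omega_{g'}.$$

Put $\omega_{-1}=1$. The record passed to gate $g$ is

$$\Theta_g=\begin{cases}(0,e_1)&\text{if }\bar g=0,\\ \bar\theta_{g-1}\big(Y(t_{g-1},x_{g-1})\big)&\text{otherwise.}\end{cases}$$

Define $\Xi$ by $\Xi(-\infty)=1$ and $\Xi'(t)=2\alpha(t+2)\alpha(\ell+3-t)$. Then $1\le\Xi\le C\ell$, and $\Xi'=2$ on $[-1,\ell+2]$. For a large absolute constant $G$, the losses are

$$F_j=\sum_{g=0}^{T-1}\Big[G\big(h(t_g)-\Xi(t_g)\sigma_g\big)+h(x_g)\Big]+V_j,\tag{3}$$

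$$V_j=\sum_{g=0}^{T-1}\omega_{g-1}e^{-S_g}\sum_{v\in\mathcal V_g:\ j\in U_v}\frac N{|U_v|}\,\psi_v(\Theta_g)\big(h(x_g-z_{v,j})-h(x_g)\big).\tag{4}$$

Terms with $\omega_{g-1}=0$ are zero.

The mechanism is as follows. Once $\omega_{g-1}=1$, the samples selected by the record pull $x_g$ toward their keys. The misfit becomes small and the clock advances until $\omega_g=1$. Gate $g$ then has enough resolution to read which keys were used.

## 6. Complexity Analysis

### 6.1 Lower bound

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Let $\Pi$ be a nonempty set of $r$-spread placements and $\Lambda=\lceil1+\ln|\Pi|\rceil$. Let $K=L\Delta/\epsilon^2$ and $Q\ge\max\{n,N,K\}$, and suppose*

$$K\ge C\Lambda\ln^2Q.$$

*Then there is a distribution over datasets in dimension $d\le Q^C$, each satisfying A.1 and A.2 with $\hat b=C\epsilon$, that has this property. Take any algorithm with budget $Q$ that runs for*

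$$R\le\frac{c\,rK}{\ln^2Q}$$

*rounds. With probability at least $0.98$, simultaneously for all placements in $\Pi$, every node's output $x$ has $\|\nabla f(x)\|>\epsilon$.*

*The same holds simultaneously for all schedules that switch between placements in $\Pi$ every $4r\Lambda$ rounds.* (Proof is in Appendix D.)

Since the conclusion is simultaneous, the placement may be chosen with full knowledge of the dataset.

**Corollary 1.** *Consider a vertex-transitive graph or a square mesh with $n\ge2$ nodes. Let $\hat b\ge C\epsilon$, $Q\ge m\lceil2K\rceil$ and $K\ge CN\ln n\,\ln^2Q$. The optimal number of rounds for success with probability $1/2$ lies between $cDK/\ln^2Q$ and $CDK$. This is true whether the equal partition is adversarial, uniformly random, or the best one for the dataset.* (Proof is in Appendix D.4.)

The theorem can also be read as a convergence rate.

**Corollary 2.** *Let $\Pi$ and $\Lambda$ be as in Theorem 1. Let $R\ge Cr\Lambda$ and $Q\ge\max\{n,N,R^2\}$. For any $L,\Delta,\hat b>0$ and any $R$-round algorithm with budget $Q$, some dataset satisfying A.1 and A.2 forces*

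$$\|\nabla f(x)\|^2\ge c\min\Big\{\hat b^2,\ \frac{rL\Delta}{R\ln^2Q}\Big\}$$

*for all outputs and all placements in $\Pi$, with probability at least $0.98$.* (Proof is in Appendix D.4.)

**Remark 1.** DecentLaM uses one round per iteration. In the regime of Corollary 1, every such method needs $\tilde\Omega(D)$ times as many iterations as parallel gradient descent, whatever its batch size, momentum or bias correction. On a ring this factor is $\tilde\Omega(n)$. The statement concerns the training gradient, not test accuracy.

**Remark 2.** On the complete graph, Corollary 1 says that polynomially many local steps save at most a polylogarithmic factor of communication. This holds even for two nodes that each store a random half of the data.

### 6.2 Comparison with existing lower bounds

Table 2 lists the closest results. Among the non-convex ones, Theorem 1 is the only one that survives a shuffle. It also keeps its full strength at $\hat b=O(\epsilon)$, where the bound of [9] is a constant. In exchange, it loses $\ln^2Q$ and requires $K\gtrsim N$. Proposition 2 shows that the second restriction is necessary.

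| | Losses | Placement | Inconsistency | Rounds |
|---|---|---|---|---|
| [10] | strongly convex | random | unrestricted | $\tilde\Omega(\sqrt{\kappa/m})$ |
| [7, 8] | non-convex | adversarial | unrestricted | $\Omega(DK)$ |
| [9] | non-convex | adversarial | $\hat b$ | $\Omega(\min\{K,\hat b^2/\epsilon^2\})$ |
| **Corollary 1** | non-convex | **every equal partition** | $O(\epsilon)$ | $\tilde\Omega(DK)$ |

*Table 2. Lower bounds on communication rounds. References [9] and [10] assume a server.*

## 7. Conclusion

In the worst case, long non-convex training in a data-center needs as much communication as training on adversarially distributed data, up to logarithmic factors. The iterates themselves create the inconsistency.

The dataset is a constructed one, and its dimension is a polynomial of large degree. Three questions remain open: the smallest dimension in which the effect occurs, whether the factor $\ln^2Q$ is needed, and how much is gained by reshuffling more often than Theorem 1 allows.

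## Appendix A. Preliminary

**Partition of unity.** For each cube, take a product of one-dimensional smooth bumps that is compactly supported in the cube. Choose it to equal $1$ at points whose distance from every face is at least $1/(2k+2)$ of a side.

Each coordinate of a point violates this margin for at most one grid. There are $k$ coordinates and $k+1$ grids, so some bump equals $1$ at that point. Dividing the bumps by their sum gives $\{\psi_v\}$. Near any point, only the at most $k+1$ cubes containing it contribute. The first two derivatives of each $\psi_v$ are bounded by $k^{O(1)}$.

**The map $\Phi$.** For unit vectors $u_1,\dots,u_i$ and $i\le3$, Hölder's inequality and $6$-wise independence give

$$\|\partial^i\Phi(y)[u_1,\dots,u_i]\|^2=\mathbb E_\varsigma\prod_l\langle\varsigma,u_l\rangle^2\le(2i-1)!!.\tag{5}$$

Also $\|\Phi\|=1$ and $\partial\Phi^T\partial\Phi=I$. Hence $\partial\Psi_t^T\partial\Psi_t=\lambda(t)^2I$.

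Let $s(t)$ be the number of $s\in[\ell]$ with $t\ge s+1$. Blocks beyond $s(t)+1$ vanish, so

$$2^{s(t)}\le\lambda(t)\le2^{s(t)+2},\qquad|\lambda'|+|\lambda''|\le C\lambda.\tag{6}$$

**Standard facts.** Let $P$ be closed and convex with $0\in P$, and let $y^\circ$ be the projection of $y$ onto $P$. Then $\|y^\circ\|\le\|y\|$ and $\mathrm{dist}(y,P)\le\|y\|$. Outside $P$, the distance has gradient $(y-y^\circ)/\|y-y^\circ\|$, with local Lipschitz constant at most $2/\mathrm{dist}(y,P)$.

A nonnegative $C$-smooth function $\omega$ satisfies $\|\nabla\omega\|^2\le2C\omega$. The function $h$ is $1$-Lipschitz and $1$-smooth.

## Appendix B. Proofs of Propositions 1 and 2

**Proposition 1.** The node takes one of its samples $j$ and computes $u=\nabla F_j(x)$. If $\|u\|\le3\epsilon/4$, then $x$ is $\epsilon$-stationary. Otherwise it moves a distance $\epsilon/(2L)$ in direction $-u$. This decreases $f$ by at least

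$$\frac{\epsilon}{2L}\cdot\frac\epsilon2-\frac L2\Big(\frac\epsilon{2L}\Big)^2=\frac{\epsilon^2}{8L}.$$

There are therefore at most $8K$ moves. ∎

**Proposition 2.** Pass one model along a depth-first tour of the network. Take one SGD step on each unused sample, in random order within each node. Use step size $\gamma=1/(4LA^2)$ and stop after $S=\lceil16A^2K\rceil$ steps. Then $S\le17A^2K\le N/(4A)$, and the tour takes at most $2\lceil S/m\rceil$ rounds.

Given the past, the next sample is uniform among the unused ones. The deviations $\nabla F_j-\nabla f$ sum to zero over all samples. So the conditional bias is at most $S\hat b/(N-S)\le\epsilon/3$, and the variance is at most $\hat b^2$. Since $\gamma\le1/L$, smoothness gives

$$\mathbb Ef(x^{(s+1)})\le\mathbb Ef(x^{(s)})-\frac\gamma2\mathbb E\|\nabla f(x^{(s)})\|^2+\frac{\gamma\epsilon^2}{18}+\frac{L\gamma^2\hat b^2}2.$$

Summing, a uniformly chosen iterate satisfies

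$$\mathbb E\|\nabla f\|^2\le\frac{2\Delta}{\gamma S}+\frac{\epsilon^2}9+\frac{\epsilon^2}4\le\epsilon^2.\qquad∎$$

## Appendix C. Fundamental Supporting Lemmas

### C.1 Proof of Lemma 1

The function $\Gamma$ is concave, so $\mathcal C_s$ is convex. Fix $(H,a)\in\mathcal C_s$, and draw $\pi\in\Pi$ with probability proportional to $e^{-\langle H,B_\pi\rangle}$. Put $X_j=\sum_{j'}a_{j'}B_\pi(j',j)\in[0,1]$.

By A.3, each row of $B_\pi$ contains at least $N/2$ ones. Hence $\frac1N\sum_j\mathbb EX_j\ge1/2$, and at least $N/3$ indices have $\mathbb EX_j\ge1/4$. For each of them,

$$\Gamma(H+ae_j^T)-\Gamma(H)=-\ln\mathbb Ee^{-X_j}\ge1-\mathbb Ee^{-X_j}\ge(1-e^{-1})\mathbb EX_j>\tfrac17.$$

Since $(0,e_1)\in\mathcal C_0$, all the sets are nonempty by induction. ∎

### C.2 Proof of Lemma 2

Write $u_w=(\langle y,z_w\rangle-\vartheta)/\delta$ and $s_w=(u_w)_+$, so that $\sum_ws_w^q=1$. The implicit function theorem shows that $\vartheta$ is twice continuously differentiable. There are at most $e^q$ keys, so Hölder's inequality gives

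$$1\le\sum_ws_w^{q-1}\le\sum_ws_w^{q-2}\le e^2.$$

Let dots denote derivatives along a line with unit direction. From $\sum_ws_w^{q-1}\dot u_w=0$, we see that $\dot\vartheta$ is a weighted average of the numbers $\langle\dot y,z_w\rangle$. Since $\|z_w\|\le2$, this gives $|\dot u_w|\le4/\delta$.

The second derivative $\ddot u=-\ddot\vartheta/\delta$ is the same for all $w$, and

$$(q-1)\sum_ws_w^{q-2}\dot u_w^2+\ddot u\sum_ws_w^{q-1}=0.$$

Thus $|\ddot u|\le Cq/\delta^2$. It follows that $\sum_w|\dot\nu_w|\le Cq/\delta$ and $\sum_w|\ddot\nu_w|\le Cq^2/\delta^2$.

The quantities $q$, $1/\delta$, $k$ and $\|\theta_w\|_1\le T_0+1$ are all $Q^{O(1)}$. By the chain rule and Appendix A, both derivatives in the lemma are $Q^{O(1)}$, uniformly in $p$ and in $T\le Q$. ∎

### C.3 Proof of Lemma 3

A minimizer exists because the first block of $\Psi_t(y)$ is $y$. Take $c_0\le1/16$.

**Localization.** Suppose $\|\Psi_t(y)-\Psi_t(y')\|\le2c_0$. We claim that $2^s\|y-y'\|\le4c_0$ for $0\le s\le s(t)$. The first block gives the case $s=0$. If the claim holds for $s-1$, then $u=2^s(y-y')$ has norm at most $1/2$. Taylor's theorem and (5) give

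$$2c_0\ge\|\Phi(2^sy)-\Phi(2^sy')\|\ge\|u\|-\|u\|^2\ge\|u\|/2,$$

which proves the claim. By (6), $\lambda(t)\|y-y'\|\le16c_0$.

**Uniqueness.** Fix $(t_*,x_*)\in\Omega$ and a minimizer $y_*$. Put $\tilde\Psi(t,u)=\Psi_t(y_*+u/\lambda(t_*))$. At $t=t_*$, the matrix $J=\partial_u\tilde\Psi$ has orthonormal columns. By (5) and (6), all derivatives of $\tilde\Psi$ of orders one to three are bounded there by an absolute constant.

Every minimizer lies in the ball $\|u\|\le16c_0$, on which $\|x_*-\tilde\Psi\|\le17c_0$. The Hessian of $\frac12\|x_*-\tilde\Psi\|^2$ in $u$ is

$$Z=I-\langle x_*-\tilde\Psi,\partial_u^2\tilde\Psi\rangle.$$

For small $c_0$ it lies between $\frac12I$ and $2I$ on this ball. So the minimizer is unique, and hence continuous in $(t,x)$.

**Derivatives.** Apply the implicit function theorem to $J^T(x-\tilde\Psi)=0$. It shows that $u(t,x)$ is smooth and that $\partial_xu=Z^{-1}J^T$. The first two derivatives of $u$ are sums of products of $Z^{-1}$, the residual, and derivatives of $\tilde\Psi$ of order at most three. They are therefore bounded at $(t_*,x_*)$. Dividing by $\lambda(t_*)$ completes the proof. ∎

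### C.4 The misfit

**Lemma 4.**

*(a) For any set of key vectors, $E_g<3E_*$ implies $\|Y\|<2$ and $\mathrm{dist}(Y,P_g)>1/16$.*

*(b) Assume $\mathcal G$. If $y\notin P_g$ and $\varphi_g(y)\ge1/8$, then $\|\nabla\varphi_g(y)\|\ge0.4$ and $\langle\nabla\varphi_g(y),y-\mu_g\rangle\ge0$. If $\|y-\mu_g\|\le3\eta$, then $\varphi_g(y)<1/8$.*

*(c) Assume $\mathcal G$. On $\{E_g<3E_*\}$, the gradient of $E_g$ is locally $C$-Lipschitz, and*

$$0.4\sqrt{E_g}\le\|\nabla_xE_g\|\le\|\nabla E_g\|\le C\sqrt{E_g}.$$

*Proof.* (a) Since $\lambda\ge1$, we have $\varphi_g(Y)<\frac18+\sqrt{3E_*}<\frac3{16}$. By (1),

$$\|Y\|\ge\mathrm{dist}(Y,P_g)>\tfrac1{16}+\tfrac12\|Y\|^2.$$

Both claims follow.

(b) For $y\notin P_g$, the gradient of the distance is $u=\bar z/\|\bar z\|$. Here $\bar z$ is a convex combination of the vectors $z_w$ whose constraints are active at $y^\circ$. Hence $\|u-\mu_g\|\le3\eta$ and $\mathrm{dist}(y,P_g)=\langle y,u\rangle-1/(4\|\bar z\|)$. Substituting in (1),

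$$\nabla\varphi_g(y)=y-u,\qquad\big|\varphi_g(y)-\tfrac12\|y-u\|^2\big|\le\eta.$$

If $\varphi_g(y)\ge1/8$, then $\|y-u\|\ge0.4$, and

$$\langle y-u,y-\mu_g\rangle\ge\|y-u\|(\|y-u\|-3\eta)\ge0.$$

If $\|y-\mu_g\|\le3\eta$, then $y\notin P_g$ and $\varphi_g(y)\le18\eta^2+\eta<1/8$.

(c) Write $E_g=\|b\|^2+\beta_+^2$, with $b=x-\Psi_t(Y)$ and $\beta=\lambda(\varphi_g(Y)-1/8)$. Since $Y$ is a minimizer,

$$\nabla\|b\|^2=2\big(-\langle b,\partial_t\Psi_t\rangle,\ b\big).$$

This has norm at most $C\|b\|$. It is locally $C$-Lipschitz by Lemma 3, (5) and (6). Next,

$$\nabla\beta=\frac{\lambda'}\lambda\,\beta\,(1,0)+\lambda\,\partial Y^T\nabla\varphi_g(Y).$$

By (a), $\nabla\varphi_g$ is bounded and locally $C$-Lipschitz at $Y$. So Lemma 3 and (6) show that $\nabla\beta$ is bounded and locally $C$-Lipschitz wherever $|\beta|\le1$. Where $\beta<0$, the term $\beta_+^2$ vanishes. This proves the Lipschitz bound and the upper bound.

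Finally, $\nabla_xE_g=2b+2\beta_+JZ^{-1}\nabla\varphi_g(Y)$. The two terms are orthogonal. By (b), the second has norm at least $0.4\beta_+$. ∎

### C.5 Regularity of the losses

**Lemma 5.** *On $\mathcal G$, the functions $\sigma_g$, $\omega_g$ and $V_j$ are $C$-smooth, and $|V_j|+\|\nabla V_j\|\le C$, with $C$ independent of $G$. Consequently, each $F_j$ is $CG\ell$-smooth, and*

$$f(0)-\inf f\le CG\ell T,\qquad\|\nabla F_j-\nabla f\|\le C.$$

*Proof.* The set $\{E_g\le2E_*\}$ is closed in the whole space, because $2E_*<c_0^2$. Both $\sigma_g$ and $\omega_g$ vanish outside it. Lemma 4(c) therefore shows that they are $C$-smooth.

Write $V_j=\sum_gA_ge^{-S_g}$, where $A_g$ is $\omega_{g-1}$ times the inner sum in (4). On the support of $\omega_{g-1}$, for $g\ge1$, we have $\lambda(t_{g-1})\ge2^\ell$. By Lemmas 2 and 3, the first two derivatives of $(\psi_v(\Theta_g))_v$ are bounded there by $C$ in $\ell_1$.

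Also $N/|U_v|\le3$, and $h(x-z_w)-h(x)$ is bounded together with its first two derivatives. So the inner sum and its first two derivatives are bounded on that support.

Differentiate along a line with unit direction, whose block in gate $g$ has norm $u_g$. Put $u_{-1}=0$. Using $\|\nabla\omega_g\|\le C\sqrt{\omega_g}$, we get almost everywhere

$$|A_g|\le C\omega_{g-1},\quad|\dot A_g|\le C\sqrt{\omega_{g-1}}\,(u_{g-1}+u_g),\quad|\ddot A_g|\le C(u_{g-1}+u_g)^2.$$

Similarly, $|\dot S_g|\le C\sqrt{S_g}$ by Cauchy–Schwarz, and $|\ddot S_g|\le C$. So $e^{-S_g}$ and its first two derivatives are at most $Ce^{-S_g/2}$ in absolute value.

The intervals $[S_g,S_g+\omega_{g-1}]$ have disjoint interiors and length at most one. Hence

$$\sum_g\omega_{g-1}e^{-S_g/2}\le e^{1/2}\int_0^\infty e^{-s/2}\,ds<4.$$

The product rule and Cauchy–Schwarz now give $|V_j|+|\dot V_j|+|\ddot V_j|\le C$. The remaining claims follow from (3), since $\Xi\le C\ell$ and only $V_j$ depends on $j$. ∎

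### C.6 Stationary points require the last gate

**Lemma 6.** *There is an absolute constant $G$ such that, on $\mathcal G$, the inequality $\|\nabla f\|\le\eta$ implies $\omega_{T-1}=1$.*

*Proof.* Fix such a point and a gate, and omit the index $g$. By Lemma 5, the terms $h(x)$ and $V_j$ contribute at most $C$ to the gradient in this gate. The $x$-component of the gradient therefore gives $G\Xi\|\nabla_x\sigma\|\le C$.

By Lemma 4(c), $|\partial_t\sigma|\le C\|\nabla_x\sigma\|$. So the $t$-component gives $G|h'(t)-\Xi'(t)\sigma|\le C$. Choose $G$ so large that

$$\|\nabla_x\sigma\|\le1,\qquad|h'(t)-\Xi'(t)\sigma|\le0.1.\tag{7}$$

**No clock is in the middle.** Suppose $1<t<\ell+2$. Then $h'(t)\in(0.7,1)$ and $\Xi'=2$, so $0.3\le\sigma\le0.55$. Hence $E\ge E_*/4$, and Lemma 4(c) gives

$$\|\nabla_x\sigma\|=\frac{2\sqrt\sigma}{E_*}\|\nabla_xE\|\ge\frac{0.2}{\sqrt{E_*}}>1.$$

This contradicts (7).

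If $t\ge\ell+2$, then (7) forces $\sigma>0$, and so $\omega=1$. Thus every gate has either $\omega=1$, or $t\le1$ and $\omega=0$.

**The chain cannot stop early.** Let $g-1\ge-1$ be the last index with $\omega_{g-1}=1$, and suppose $g\le T-1$. Then $t_g\le1$, and $S_g$ vanishes near the point. From (7) we get $h'(t_g)\ge-0.1$, so $t_g\ge-1$ and $\Xi'(t_g)=2$. Applying (7) again gives $\sigma_g\le0.41$.

Since $\Theta_g\in\mathcal C_{\bar g}$, the weights $\psi_v(\Theta_g)$ sum to one over $v\in\mathcal V_g$. Averaging (3) over $j$ yields

$$\nabla_{x_g}f=\sum_{(v,j)}\frac{\psi_v(\Theta_g)}{|U_v|}\nabla h(x_g-z_{v,j})-G\Xi(t_g)\nabla_x\sigma_g.$$

The sum is a convex combination, so it lies within $\eta$ of $\nabla h(x_g-\mu_g)$.

For $t\le1$ we have $\Psi_t(y)=(y,0)$. Writing $x_g=(y,x^\perp)$, the misfit on $\Omega$ is

$$E_g=\|x^\perp\|^2+\big(\varphi_g(y)-\tfrac18\big)_+^2.$$

By Lemma 4(a) and (b), $\langle-\nabla_x\sigma_g,\ x_g-\mu_g\rangle\ge0$. Taking the inner product of $\nabla_{x_g}f$ with $x_g-\mu_g$ now gives $\|\nabla h(x_g-\mu_g)\|\le2\eta$. Hence $\|x_g-\mu_g\|\le3\eta<c_0$.

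By Lemma 4(b), $E_g\le9\eta^2=E_*/4$. So $\sigma_g\ge9/16$, which contradicts $\sigma_g\le0.41$. ∎

## Appendix D. Lower Bound Analysis

Let the algorithm run for $R_*=rT/10$ rounds. These form $T/T_0$ *periods* of $4r\Lambda$ rounds. A schedule assigns a placement in $\Pi$ to each period, so there are at most $|\Pi|^{T/T_0}\le e^T$ schedules.

**The restricted run.** Fix a schedule. The *causal past* of a call consists of the earlier calls whose answers could have reached its node by then. We run the algorithm with a restricted oracle that *opens* keys. A key is *known* at a call if it was opened in that call's causal past.

On a call to sample $j$, the restricted oracle does the following.

1. It forms (1) and (2) using only the known keys.
2. For each gate $g$ such that $g=0$ or the restricted $E_{g-1}$ is below $3E_*$, it opens the keys $(v,j)$ of gate $g$ whose cube contains the restricted $\Theta_g$.
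3. It returns the value and gradient of the resulting version of (3).

The answer depends only on known and newly opened key vectors. Each call opens at most $k+1$ keys per gate. So at most $nQ(k+1)\le M$ keys of any gate are ever opened.

By Lemma 4(a), a restricted misfit $E_g<3E_*$ requires a known key of gate $g$. In particular, keys of gate $g+1$ can be opened only where a key of gate $g$ is known. We treat each node's output as a final call that opens nothing.

### D.1 The restricted run is slow

**Lemma 7.** *In the restricted run, no key of gate $T-1$ is opened.*

*Proof.* Consider a period with placement $\pi$, and a segment in which no key was opened before that period. Suppose a key $w$ of a gate $g$ in this segment is known at node $i$ after $R'$ exchanges of the period. We claim that

$$\tau_\pi(\theta_w,i)\le\frac{R'}r+1+\frac{\bar g}{100}.\tag{8}$$

We use induction over time. Moving from a node to a neighbor changes $\tau_\pi$ by at most $1/r$, so exchanges preserve (8).

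Now suppose node $i\in\pi(j)$ opens $w=(v,j)$. We have $d_\pi(j,i)=0$ and $B_\pi(j',j)\le d_\pi(j',i)$ for all $j'$. Hence

$$\tau_\pi(\theta_w,i)\le\tau_\pi(\theta_v,i).$$

If $\bar g=0$, then $\theta_v$ has $H=0$, and the right side is at most $1$.

Otherwise, $\|\theta_v-\Theta_g\|_1\le1/100$, so the right side is at most $\tau_\pi(\Theta_g,i)+1/100$. The restricted $\Theta_g$ is a convex combination of records of known keys of gate $g-1$. Since $\tau_\pi$ is linear in the record, (8) follows.

A key of the segment's last gate has its record in $\mathcal C_{T_0}$. For such a key,

$$\tau_\pi(\theta_w,i)\ge\frac{40\Lambda}7-(\Lambda-1)>4.7\Lambda+1.$$

Within the period, the right side of (8) is at most $4.4\Lambda+1$. So no key of that gate, or of any later gate, is opened during the period.

By induction, after $u$ periods no key of the last gate of the $u$-th segment has been opened. Take $u=T/T_0$. ∎

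### D.2 The restricted run is the true run

**Lemma 8.** *For some $p=Q^{O(1)}$, with probability at least $0.99$, the following holds for all schedules. The restricted oracle agrees with the true oracle at every call. Moreover, the restricted and true misfits agree at every output.*

*Proof.* Fix a schedule, a call (indexed by its node, round and position) and a gate $g$. Condition on the seed and on the key vectors known at this call. These determine the query. Its causal past reads those vectors one at a time, and each index is determined by the seed and the earlier reads. So the usual Gaussian posterior applies.

Suppose $M'\le M$ keys of gate $g$ are known. Then each unknown $z_w$ of this gate is Gaussian, with covariance at most $2I/p$ and mean

$$\frac1{M'+\eta^2/4}\sum_{w'\text{ known}}z_{w'}.$$

Let $u$ be determined by the conditioning, with $\|u\|\le2$. Put

$$\bar m(u)=\max\Big\{\tfrac14,\ \max_{w'\text{ known}}\langle u,z_{w'}\rangle\Big\}.$$

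The choice of $\delta$ gives $M'/(M'+\eta^2/4)\le1-16\delta$. So, except with probability $e^{-p\delta^2/16}$,

$$\langle u,z_w\rangle\le(1-16\delta)\bar m(u)+\delta\le\bar m(u)-3\delta.\tag{9}$$

Let $P'_g$ be the polyhedron formed from the known keys. Whenever the query has $(t_g,x_g)\in\Omega$ and $\|Y\|\le2$, apply (9) to $u=Y$ and to the projection $Y^\circ$ of $Y$ onto $P'_g$.

Over all schedules, calls, gates and keys, there are $\exp(Q^{O(1)})$ such events. Since $1/\delta=Q^{O(1)}$, some $p=Q^{O(1)}$ makes all of them hold with probability at least $0.99$. Assume they do, and consider one gate of one call.

- If $(t_g,x_g)\notin\Omega$ or $\|Y\|>2$, both misfits are at least $3E_*$ by Lemma 4(a). Both versions of $\sigma_g$ and $\omega_g$ then vanish near the query. Misfits above this level play no role, and we regard them as agreeing.
- Otherwise, $\bar m(Y^\circ)=1/4$, so (9) gives $Y^\circ\in P_g$. Since $P_g\subseteq P'_g$, the two projections of $Y$ coincide, and the two misfits are equal. If they are at least $3E_*$, both versions of $\sigma_g$ and $\omega_g$ again vanish near the query.
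- If the misfits are below $3E_*$, then $Y\notin P'_g$. The gradients of the two distances agree, and hence so do those of the misfits. Also, $\bar m(Y)$ is the largest known correlation, so the restricted threshold in (2) is at least $\bar m(Y)-\delta$. By (9), all unknown correlations lie strictly below it. So the true and restricted maps $\bar\theta_g$ agree near $Y$.

Thus the two oracles return the same value and gradient. By induction over the calls, the two runs coincide. ∎

### D.3 Proof of Theorem 1

Enlarge $p=Q^{O(1)}$ so that $\Pr(\mathcal G)\ge0.99$. This is possible by concentration of Gaussian norms and a union bound over the keys. Draw the dataset conditioned on $\mathcal G$. Its dimension is $T(1+p+2\ell|\mathcal S|)=Q^{O(1)}$.

Under this conditioning, the event of Lemma 8 has probability at least $0.98$. On that event, Lemmas 7 and 4(a) give $E_{T-1}\ge3E_*$ at every output, under every schedule. So $\omega_{T-1}=0$, and Lemma 6 gives $\|\nabla f\|>\eta$.

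It remains to rescale. By Lemma 5, the losses are $L_0$-smooth with $L_0=C\ell$. Put $s=L_0\epsilon/(L\eta)$ and replace $F_j(x)$ by

$$\frac{Ls^2}{L_0}F_j(x/s).$$

The new losses are $L$-smooth, and gradients are multiplied by $\epsilon/\eta$. Every output now has gradient norm above $\epsilon$, and A.2 holds with $\hat b=C\epsilon$.

The initial gap is at most $C\ell^2T\epsilon^2/L$. This is at most $\Delta$ when $T\le c_1K/\ell^2$, for a small absolute constant $c_1\le1$. Let $T$ be the largest such multiple of $T_0$, and note that $T\le Q$. The hypothesis $K\ge C\Lambda\ln^2Q$ ensures $T\ge c_1K/(2\ell^2)$. Therefore

$$R_*=\frac{rT}{10}\ge\frac{c\,rK}{\ln^2Q}.$$

Shorter algorithms are covered by adding idle rounds. ∎

### D.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Let $\Pi$ be the set of equal partitions. Then $|\Pi|\le n^N$, so $\Lambda\le3N\ln n$. By Sec. 3 we may take $r\ge cD$, and Theorem 1 gives the lower bound.

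For the upper bound, run gradient descent with step size $1/L$ for $\lceil2K\rceil$ iterations and keep the iterate with the smallest gradient. Each iteration takes $m$ calls per node and $O(D)$ rounds on a breadth-first tree. ∎

**Corollary 2.** With the constants of Theorem 1, put

$$K=\frac{R\ln^2Q}{cr},\qquad\epsilon^2=\min\Big\{\frac{\hat b^2}{C^2},\frac{L\Delta}K\Big\}.$$

If $R/(r\Lambda)$ exceeds a large enough constant, then $K\ge C\Lambda\ln^2Q$ and $K\le\sqrt Q\ln^2Q/c\le Q$. Apply Theorem 1 with initial gap $K\epsilon^2/L\le\Delta$. ∎
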